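# Sharp Sampling Theorem and One-Term OOD Transfer Bound for Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fourier Neural Operator is fitted on one grid and then run on finer ones, but it has not been known when its behavior on the first grid determines its behavior on the others. We answer this with a sampling theorem for nonlinear FNOs. Consider tanh networks with mode cutoff $K$, width $W$, any depth and arbitrary weights. A grid with a prime number $N$ of points per axis determines the operator on every refinement and in the continuum **if and only if $K+W<N/2$**. When $2K$ divides $N$, the exact condition is $N>2K(2W+1)$. For every $N$ we locate the threshold to within one channel. For GELU, the total number of neurons replaces the width. Above the threshold, a well-specified least-squares fit transfers to all refinements and all bounded test distributions, with no additive discretization, shift or aliasing term. Below it, no learner is consistent.

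## 1 Introduction

A main attraction of Fourier Neural Operators (FNOs) is zero-shot super-resolution: weights learned on a coarse mesh are reused on a fine one (Li et al., 2021). The training loss, however, sees only the map computed on the coarse mesh. If two networks compute the same coarse map and different fine maps, no amount of data can choose between them.

Kawada (2026) bounds the transfer error by four terms, for statistical complexity, discretization, distribution shift and aliasing, under the Nyquist condition $K<N/2$. The last three terms persist as the sample grows. We ask whether they reflect information that has really been lost. The classical sampling theorem does not decide this, because an activation already creates infinitely many frequencies.

The answer depends on three things that the Nyquist condition ignores:

(i) the width of the network,
(ii) the divisors of the grid size, and
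(iii) the activation, which decides whether depth matters.

The mechanism is that a grid can confuse channels with positions. Several channels holding translates of one feature can imitate a spectral convolution on the grid without imitating it in the continuum. We count the channels this takes and prove that no other obstruction exists, at any depth.

**Contributions.**

(C1) A sampling theorem for nonlinear FNOs with matching counterexamples, free of norm and genericity assumptions (Theorem 1).

(C2) A version for almost every target network, in which only the learner's spare channels count (Corollary 1).

(C3) A finite-sample transfer bound that tends to zero at a fixed training grid, uniformly over refinements and test distributions (Theorem 2).

## 2 Related Work and Gap Positioning

Table 1 compares the nearest transfer results.

Table 1: Features of nearby theory (✓ = provided).

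| Reference | Mesh transfer | Exact at fixed $N$ | Allows aliasing | Shift without additive term | Sharp grid threshold |
|---|---|---|---|---|---|
| Bartolucci et al. (2023) | ✓ | ✓ | — | — | — |
| Lanthaler et al. (2024) | ✓ | — | ✓ | — | — |
| Kawada (2026) | ✓ | — | ✓ | — | — |
| Subedi & Tewari (2026) | ✓ | — | ✓ | — | — |
| Adcock et al. (2026) | — | — | — | ✓ | — |
| **This work** | ✓ | ✓ | ✓ | ✓ | ✓ |

Lanthaler et al. and Kawada compare one network across meshes, which costs a power of the mesh spacing. We compare two networks on each mesh. Bartolucci et al. obtain exact equivalence between discretizations for alias-free architectures and explain why FNOs lack it. Subedi and Tewari prove that super-resolution can be impossible for irregular outputs. For Hölder outputs they give a bound with an additive mesh term.

Identifiability of ordinary tanh networks goes back to Sussmann (1992) and Fefferman (1994), and was settled in full by Vlačić and Bölcskei (2021). Our auxiliary Lemma 1 is of this type and is not claimed as a contribution. Shahverdi et al. (2026) use identifiability to deduce layerwise equivariance. Such results describe the ordinary network obtained by unrolling an FNO on a grid. They do not say which of its weights are pointwise and which are spectral, and refinement depends on that split. We recover the relevant part of the split from an elementary uncertainty principle akin to the BCH bound. The contrast between prime and composite lengths is familiar from Donoho and Stark (1989) and Tao (2005).

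Multiplicative shift bounds are known for polynomials (Kalavasis et al., 2024) and holomorphic operators (Adcock et al., 2026). Grohs and Trödler (2026) prove stable sampling of tanh networks on compact sets of regular parameters. Our passage from uniqueness to stability uses the Łojasiewicz inequality and the classical Bautin-ideal argument (see Françoise and Yomdin, 1997).

## 3 Setup

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge1$, and write $e(t)=e^{2\pi it}$. Fix integers $K\ge1$ and $N>2K$. Let $\Gamma\subset\mathbb T^d$ be the uniform grid with $N$ points per axis, and let $\mathbb B=\{k\in\mathbb Z^d:|k|_\infty\le K\}$ be the band.

A *refinement* is a mesh $N'\in\{N,2N,3N,\dots,\infty\}$, where $\infty$ denotes the torus. Inputs are bounded measurable $\mathbb R^{d_a}$-valued functions on the mesh. A *band multiplier* is a map

$$Rv(x)=\sum_{k\in\mathbb B}R(k)\hat v(k)e(k\cdot x),\qquad R(-k)=\overline{R(k)},$$

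where $\hat v(k)$ is the mesh average of $v(x)e(-k\cdot x)$. Examples are the band projection $\Pi$ and the mean $\Pi_0$. A function is *band-limited* if $\Pi v=v$.

For $x\in\Gamma$ put $\tau_xv=v(\cdot+x)$. Since $N>2K$, band multipliers and these translations compose by the same rules on every refinement.

The class $\mathcal G_{K,L,W}$ consists of the networks

$$G=\mathcal L_{L+1}\circ\sigma\circ\mathcal L_L\circ\cdots\circ\sigma\circ\mathcal L_1,\qquad \mathcal L_tv=A_tv+R_tv+b_t,$$

with $L\ge1$ hidden layers of width $W\ge1$. Here $A_t$ is a matrix, $R_t$ a band multiplier and $b_t$ a constant vector. A linear lifting is absorbed into $\mathcal L_1$, and pointwise projection layers have $R_t=0$. The activation is tanh or the GELU $z\Phi(z)$, where $\Phi$ is the standard normal distribution function. We write $G_{N'}$ for the map computed on mesh $N'$. On refinements it commutes with every $\tau_x$.

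**Determination.** Let $E$ be the space of restrictions to $\Gamma$ of input trigonometric polynomials with frequencies $|k|_\infty\le K+2$. Write

- $G\sim G'$ if $G_N(a)=G'_N(a)$ for all $a\in E$;
- $G\equiv G'$ if $G_{N'}(a)=G'_{N'}(a)$ for all refinements and all inputs.

The grid *determines* a class if $G\sim G'$ implies $G\equiv G'$ within it. The grid *fails* if two members agree on all grid inputs but differ in the continuum on some trigonometric polynomial.

**Notation summary.**

| Symbol | Meaning |
|---|---|
| $\gamma$ | $\max_{1\le k\le K}\gcd(2k,N)$ |
| $\omega$ | the threshold $\lceil (N-2K)/\gamma\rceil$ |
| $\rho$ | $\tanh z$ (odd) for tanh; $\sigma(z)-z/2$ (even) for GELU |
| $\mathcal E_{\nu,N'}(G)$ | $\mathbb E_{(a,u)\sim\nu}\,\ell(G_{N'}(a),u)$ |

The loss $\ell$ is $L_\ell$-Lipschitz in its first argument for the mesh $L^2$ norm. The following assumption is used only in Theorem 2.

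**Assumption 1** (Training data).

(S1) *The real parameters range over $\Theta=[-M,M]^p$ with $M\ge1$. Training inputs and labels are bounded by $B$.*

(S2) *The $n\ge2$ training pairs are i.i.d. from $\mu$. Inputs are observed on $\Gamma$, and labels on a fixed nonempty set $X\subset\Gamma$.*

(S3) *The support of the input law contains a nonempty open subset of some linear space of grid functions containing $E$.*

## 4 Main Theorem

**Theorem 1** (Sampling theorem for FNOs). *For the class $\mathcal G_{K,L,W}$, in every dimension:*

*(a) With tanh, the grid determines the class if $2W<\omega$ and fails if $2W>\omega$.*

*(b) With GELU, the grid determines the class if $2LW<\omega$. It fails if $2L(W-3)>\omega$ or $2W>\omega$.*

*(c) With tanh and $N$ prime, the grid determines the class if and only if*
$$K+W<N/2 .$$
*With tanh and $2K\mid N$, it does so if and only if $N>2K(2W+1)$.*

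Thus agreement on low-frequency inputs on one grid forces agreement on discontinuous inputs in the continuum. Each network may still have a large aliasing error, but the two errors coincide.

**Corollary 1** (Spare channels). *Let $W\ge W_0$. Put $m=W-W_0+1$ for tanh and $m=L(W-W_0)+1$ for GELU. If $2m<\omega$, then for almost every parameter of $G^\star\in\mathcal G_{K,L,W_0}$, every $G\in\mathcal G_{K,L,W}$ with $G\sim G^\star$ satisfies $G\equiv G^\star$. If $W-W_0>\omega$, this is false for every $G^\star$.*

For the learning bound, let $|v|_X^2$ be the average of $|v(x)|^2$ over $X$. Let $\hat G$ minimize $\frac1n\sum_i|G_N(a_i)-u_i|_X^2$ over $\Theta$ up to $\varepsilon_{\rm erm}$. With $\eta(a)=\mathbb E[u\mid a|_\Gamma]$, the misfit of a comparator $\bar G$ is

$$\varepsilon_{\rm app}(\bar G)=\mathbb E_\mu|\bar G_N(a)-\eta(a)|_X^2 .$$

**Theorem 2** (One-term transfer bound). *Suppose that Assumption 1 holds and the grid determines $\mathcal G_{K,L,W}$. There are $C$ and $\alpha\in(0,1]$, independent of $n$ and $\delta$, such that with probability at least $1-\delta$,*

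$$\mathcal E_{\nu,N'}(\hat G)-\mathcal E_{\nu,N'}(\bar G)\le CL_\ell\left(\frac{\log(n/\delta)}{n}+\varepsilon_{\rm erm}+\varepsilon_{\rm app}(\bar G)\right)^{\alpha/2}$$

*for all $\bar G$ with parameter in $\Theta$, all refinements $N'$, and all $\nu$ with inputs bounded by $B$. For almost every $\bar G$ one can take $\alpha=1$, with $C$ depending on $\bar G$.*

*If the grid fails, no learner satisfies such a bound with any rate tending to zero, even for noiseless labels $u=\bar G_N(a)$.*

**Remark 1** (Only refinements can be determined). For every test grid $N'>2K$ that is not a multiple of $N$, two networks of width one agree on $\Gamma$ and differ on $N'$ (Appendix B).

**Remark 2** (ReLU). No sampling theorem holds for ReLU. The width-one network $(N^{-d}a_+-\Pi_0a_+)_+$ vanishes on $\Gamma$, but not on a Fejér kernel of high degree in the continuum.

## 5 Proof Roadmap and Main Reduction

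We sort neurons into orbits under grid translation and show that a relation on the grid holds orbit by orbit. We then show that, within an orbit, pointwise weights cannot cancel spectral weights unless $\omega$ translates are present.

Let $V_{-1}=\mathbb R$, let $V_0$ be the affine functions on $E$, and set

$$V_{t+1}=V_t+\operatorname{span}\{\rho(z):z\in V_t\},\qquad V=\bigcup_tV_t .$$

**Lemma 1** (Independence of neurons). *If $z_1,\dots,z_q\in V$ are nonconstant and distinct up to sign, then $\rho(z_1),\dots,\rho(z_q)$ are linearly independent modulo $V_0$.*

*Sketch.* The functions lie in a tower of exponential and primitive field extensions, to which the Kolchin–Ostrowski theorem applies. Appendix A gives the full proof.

Identify a scalar network $z$, up to $\sim$, with the function $a\mapsto z_N(a)(0)$ on $E$. Equivariance shows that nothing is lost. This function lies in $V$, since every multiplier on the grid is a real combination of translations.

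The *class* of $z$ is $[z]=\{\pm z\}\subset V$. Its *orbit* is $\{[\tau_xz]:x\in\Gamma\}$. By Lemma 1, every element of $V$ is uniquely an affine function plus a combination of terms $\rho(y)$, with one $y$ from each nonconstant class.

The *multiplicity* of a network is the largest number of its nonconstant hidden pre-activations that lie in one orbit.

**Lemma 2** (Multiplicity). *The multiplicity is at most $LW$. For tanh, every nonconstant pre-activation of layer $t$ lies in $V_{t-1}\setminus V_{t-2}$, and the multiplicity is at most $W$.*

*Proof.* The first claim is trivial. The second holds for $t=1$. A nonconstant tanh pre-activation of layer $t+1$ is a constant plus a nontrivial combination of terms $\rho(y)$ with $y\in V_{t-1}\setminus V_{t-2}$. By Lemma 1 it is not in $V_{t-1}$. Signs and translations preserve each $V_t$, so an orbit meets only one layer. ∎

**Lemma 3** (Two shifts). *Let $N\ge2K+3$ and $w,w'\in\mathbb R^{d_a}$. If $w\cdot\tau_xa-w'\cdot\tau_{x'}a$ is band-limited for every $a\in E$, then $w=w'$, and $x=x'$ unless $w=0$.*

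*Proof.* The modes $k=(K+1)\mathbf e_l$ and $k=(K+2)\mathbf e_l$ occur in $E$ and are not congruent to band modes modulo $N$. Hence $w\,e(k\cdot x)=w'e(k\cdot x')$ for both. If $w\ne0$, comparing the two equations gives $x_l=x'_l$ for each $l$. In either case $w=w'$. ∎

**Lemma 4** (Uncertainty). *Let $f\ne0$ be band-limited on $\Gamma$, and let $k\in\mathbb B\setminus\{0\}$. Then $e(2k\cdot x)$ takes at least $\omega$ values on the support of $f$.*

*Proof.* Choose $l$ with $k_l\neq0$, and a grid line in direction $\mathbf e_l$ that meets the support. On this line $f$ is a nonzero trigonometric polynomial of degree at most $K$. It is therefore nonzero at $N-2K$ or more points. On the same line, $e(2k\cdot x)$ takes each value at most $\gcd(2|k_l|,N)\le\gamma$ times. ∎

**Proposition 1** (Main reduction). *Let $m\ge1$ and $2m<\omega$. If $G$ and $G'$ have multiplicity at most $m$ and $G\sim G'$, then $G\equiv G'$.*

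*Proof.* Since $\omega\ge3$, we have $N\ge2K+3$. Output coordinates can be treated separately.

*Step 0: The induction.* A *signal* is an expression $z=\tau_xF$, where $x\in\Gamma$ and $F$ is a scalar network of multiplicity at most $m$. Its depth is the number of hidden layers of $F$, possibly zero. Its *hidden signals* $z_i$ are the translates by $x$ of all hidden pre-activations of $F$. They are signals of smaller depth.

Expanding the layers, with $\sigma(y)=\rho(y)+y/2$ for GELU, gives

$$z\equiv c+w\cdot\tau_xa+Ra+\sum_i(w_i+R_i)\rho(z_i),\tag{1}$$

with real numbers $w_i$ and band multipliers $R,R_i$.

Call $y$ *flat* if $y\sim\Pi_0y$. Define the *pointwise part*

$$\pi(z)=w\cdot\tau_xa+\sum_{z_i\text{ not flat}}w_i\rho(z_i).$$

The map $\pi$ commutes with signs and translations, and $z-\pi(z)$ is band-limited on $\Gamma$ for every $a\in E$. We prove the following by induction on $t\ge0$.

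> $(\mathrm I_t)$ If $z\sim z'$ are signals of depth at most $t$, then $z\equiv z'$ and $\pi(z)\sim\pi(z')$.

For $t=0$ there are no hidden signals, and only the last paragraph of Step 2 is needed. Otherwise assume $(\mathrm I_{t-1})$.

*Step 1: Ancestors.* Let $y$ be a signal of depth less than $t$. Its *parents* are the classes with nonzero coefficient in the unique expansion of $\pi(y)$. Each parent is the class of a nonflat hidden signal of $y$.

By $(\mathrm I_{t-1})$, the parents depend only on $[y]$. We may therefore iterate, and we call $[y]$ and its iterated parents the *ancestors* of $y$. Ancestors commute with translations. For any signal of depth less than $t$ representing $[y]$, each ancestor is the class of that signal or of one of its hidden signals.

We claim that a nonflat $y$ has a nonflat ancestor $[g]$ and a mode $k\in\mathbb B\setminus\{0\}$ such that

$$[\tau_sg]=[g]\ \Longrightarrow\ e(2k\cdot s)=1.\tag{2}$$

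Following parents lowers the depth, so we reach a nonflat signal $g$ without parents. Then $\pi(g)\sim w\cdot\tau_xa$, and $g-w\cdot\tau_xa$ is band-limited on $E$.

If $w\ne0$, then $\tau_sg\sim\pm g$ forces $s=0$ by Lemma 3, and any $k$ will do. If $w=0$, then $g$ is band-limited and not flat. For some input it has a nonzero coefficient at some $k\in\mathbb B\setminus\{0\}$. Then $\tau_sg\sim\pm g$ gives $e(k\cdot s)=\pm1$. This proves (2).

*Step 2: Separation of orbits.* Let $z\sim z'$ have depth at most $t$, and subtract their expansions (1). We use $(\mathrm I_{t-1})$ in three ways.

- A hidden signal that is constant as an element of $V$ is $\equiv$ to that constant. We absorb its term into $c$.
- If a hidden signal $y$ is flat, then $y\equiv\Pi_0y$, because $\Pi_0y$ is a signal of the same depth. Hence $\rho(y)\equiv\Pi_0\rho(y)$, and we move its pointwise weight into its band multiplier.
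- In each orbit of nonconstant hidden signals of $z$ and $z'$, we choose one member $y$. Each member $z_i$ satisfies $z_i\sim\pm\tau_{x_i}y$ for some $x_i$, and so $z_i\equiv\pm\tau_{x_i}y$.

Consequently

$$z-z'\equiv c+(w\cdot\tau_x-w'\cdot\tau_{x'}+R)a+\sum_y(T_y+R_y)\rho(y).\tag{3}$$

Here $R$ and $R_y$ are band multipliers. For nonflat $y$ we have $T_y=\sum_i\pm w_i\tau_{x_i}$, summed over the members of the orbit. For flat $y$ we have $T_y=0$. Also

$$\pi(z)-\pi(z')\sim(w\cdot\tau_x-w'\cdot\tau_{x'})a+\sum_yT_y\rho(y).\tag{4}$$

The left side of (3) is $\sim0$. By Lemma 1, the affine part and each orbit term are separately $\sim0$. In the affine part, $a=0$ gives $c=0$. Lemma 3 gives $w\cdot\tau_x=w'\cdot\tau_{x'}$, and then $R=0$. So the affine parts of (3) and (4) vanish on every refinement.

*Step 3: An operator identity.* Fix $y$, and let $S=\{s\in\Gamma:[\tau_sy]=[y]\}$. By $(\mathrm I_{t-1})$ and the parity of $\rho$, there is a character $\chi:S\to\{\pm1\}$ with $\tau_s\rho(y)\equiv\chi(s)\rho(y)$. Thus

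$$\rho(y)\equiv P\rho(y),\qquad P=\frac1{|S|}\sum_{s\in S}\chi(s)\tau_s .$$

On the grid, write $(T_y+R_y)P=\sum_{x\in\Gamma}\kappa(x)\tau_x$. Since $P\tau_s=\chi(s)P$, we have $\kappa(x+s)=\chi(s)\kappa(x)$. Therefore

$$0\sim(T_y+R_y)\rho(y)\sim|S|\sum_{x\in\Gamma/S}\kappa(x)\rho(\tau_xy).$$

The classes in this sum are distinct, so Lemma 1 gives $\kappa=0$. Hence $T_yP=-R_yP$ as operators on all grid functions.

Write $T_yP=\sum_xf(x)\tau_x$. Its symbol vanishes outside the band, so $f$ is band-limited. Its support lies in $\bigcup_i(x_i+S)$.

*Step 4: Counting translates.* We show that $f=0$. This is clear for flat $y$. Otherwise take $g$ and $k$ from Step 1.

If $x\in x_i+S$, then $[\tau_xy]=[z_i]$, so $[\tau_xg]$ is an ancestor of $z_i$. It is therefore the class of a hidden signal of $z$ or of $z'$. Each of these two has at most $m$ hidden signals in the orbit of $g$. So $[\tau_xg]$ takes at most $2m$ values on the support of $f$. By (2), so does $e(2k\cdot x)$. Since $2m<\omega$, Lemma 4 gives $f=0$.

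Thus $T_yP$ is the zero combination of translations, and $R_yP$ has zero symbol. Both vanish on every refinement. It follows that $T_y\rho(y)\equiv0$ and $R_y\rho(y)\equiv0$. Now (3) and (4) give $(\mathrm I_t)$. ∎

**Combination.** Proposition 1 and Lemma 2 prove the positive statements in Theorem 1(a) and (b). Appendix B proves the negative ones.

For prime $N$ we have $\gamma=1$, and $\omega=N-2K$ is odd, so $2W=\omega$ cannot occur. For $2K\mid N$ we have $\omega=N/(2K)-1$, and Appendix B also covers $2W=\omega$. This proves (c). Appendices C and D prove Corollary 1 and Theorem 2.

## 6 Worked Thresholds

Table 2 evaluates Theorem 1(a) for $K=12$. Each $\omega$ shown is odd, so the widths are exact at every depth.

Table 2: Largest tanh width determined by the grid.

| $N$ | 31 | 32 | 61 | 64 | 127 | 128 | 251 | 256 |
|---|---|---|---|---|---|---|---|---|
| $\omega$ | 7 | 1 | 37 | 3 | 103 | 7 | 227 | 15 |
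| Largest $W$ | 3 | none | 18 | 1 | 51 | 3 | 113 | 7 |

**A three-neuron example.** Take $N=64$. Let $z$ be the projection of a scalar input onto the modes $\pm8\mathbf e_1$, and let $\tau$ be one grid step along $\mathbf e_1$. The network

$$(I-\Pi)\big(\tanh z+\sqrt2\,\tanh\tau z+\tanh\tau^2z\big)$$

vanishes on every grid input. In the continuum it produces frequency $56\mathbf e_1$. Any multiple of it can be added to a model without changing the training loss.

## 7 Limitations and Scope

The proof uses translation equivariance. It excludes position-dependent biases and fixed coordinate channels.

For general composite $N$, the single tanh case $2W=\omega$ is left open. The two GELU bounds differ by three channels per layer.

The constants $C$ and $\alpha$ in Theorem 2 are not explicit. That theorem identifies which errors can vanish, but it gives no numerical certificate. If labels are sampled from a continuum operator, $\varepsilon_{\rm app}$ includes the comparator's own discretization error. In that setting, or for a poorly specified class, the additive bound of Kawada may be smaller.

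**Open problems.** It would be useful to know the worst-case exponent $\alpha$, the threshold with positional features, and how often gradient descent reaches networks of high multiplicity.

## Appendix: Remaining Derivations

### A. Independence of neurons (Lemma 1)

The $z_i$ are analytic. On a generic line in $E$ they remain nonconstant and distinct up to sign, so we may assume $E=\mathbb R$. We work in the fraction field of the complex-valued analytic functions on $\mathbb R$, whose constants are $\mathbb C$. The argument follows Liouville's method for integration in finite terms and uses two facts.

**Kolchin–Ostrowski theorem** (Kolchin, 1968). Let $F\supset\mathbb C$ be a differential subfield. If nonzero elements $y_l$ with $y_l'/y_l\in F$ are algebraically dependent over $F$, then $\prod y_l^{n_l}\in F$ for integers $n_l$ that are not all zero. If elements $P_i$ with $P_i'\in F$ are algebraically dependent over $F$, then a nontrivial $\mathbb C$-linear combination of them lies in $F$.

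**Residues.** Let $u\ne0$ and $f$ be rational in a variable $Y$ over a field of characteristic zero. Let $c$ lie in that field, and put $\partial=\partial/\partial Y$. The residues of $\partial f$ vanish, and those of $\partial u/u$ are the orders of $u$. Hence:

- (R1) If $\partial u/u-\partial f=c$, then $\partial u=0$.
- (R2) If $\partial u/u-\partial f=c/Y$, then $u$ is a monomial in $Y$ and $\partial f=0$.

**The tower.** For $t\ge-1$, put $U_t=V_t$ for tanh and $U_t=\operatorname{span}_{\mathbb R}\{z^2:z\in V_t\}$ for GELU. Let $H_0=\mathbb C$, $F_0=\mathbb C(x)$, and

$$H_{t+1}=F_t(e^f:f\in U_t).$$

For tanh set $F_{t+1}=H_{t+1}$. For GELU set $F_{t+1}=H_{t+1}(P_z:z\in V_t)$, where $P_z=\Phi(z)-\frac12$, so that $\rho(z)=zP_z$. Inductively, these are differential fields and $U_t,V_t\subset F_t$. We prove:

- $(\mathrm E_t)$ If $u,f\in F_t$, $u\neq0$ and $u'/u=f'$, then $f\in U_{t-1}+\mathbb C$.
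- $(\mathrm T_t)$ For GELU and $t\ge1$, the $P_z$ with $z\in V_{t-1}\setminus V_{t-2}$, taken up to sign, are algebraically independent over $H_t$.

These $P_z$ generate $F_t$ over $H_t$. We read $(\mathrm T_0)$ as the transcendence of the generator $x$. Statement $(\mathrm E_0)$ follows from (R1). Assume both statements at level $t$.

*Step 1: Exponentials.* Given finitely many elements of $U_t$, choose $f_1,\dots,f_r\in U_t$ forming a $\mathbb Z$-basis of the group they generate modulo $U_{t-1}$. Put $y_l=e^{f_l}$. By $(\mathrm E_t)$, no nontrivial monomial $y^m$ lies in $F_t$. So the $y_l$ are algebraically independent over $F_t$.

The exponential of each given element has the form $hy^m$ with $h\in F_t$ positive. The $F_t$-linear derivations $\delta_l=y_l\,\partial/\partial y_l$ of $F_t(y)$ commute with differentiation, as one checks on generators.

In Steps 2 and 3, let $z_i\in V_t\setminus V_{t-1}$ be distinct up to sign.

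*Step 2: tanh.* Suppose that $\sum c_i\tanh z_i\in F_t$ with all $c_i\ne0$. Write $e^{2z_i}=h_iy^{m_i}$, where $m_i\ne0$.

Choose $v\in\mathbb Z^r$ such that $m\mapsto v\cdot m$ is injective on $\{0,\pm m_1,\pm m_2,\dots\}$. Change the signs of the $z_i$ so that $\lambda_i=v\cdot m_i>0$. The pairs $(\lambda_i,h_i)$ are then distinct. Substituting $y_l=Y^{v_l}$ shows that

$$\sum_i\frac{c_i}{1+h_iY^{\lambda_i}}$$

does not depend on $Y$.

Let $\lambda=\min\lambda_i$. For each prime $j>\max\lambda_i$, the coefficient of $Y^{\lambda j}$ gives $\sum_{\lambda_i=\lambda}c_ih_i^j=0$. Evaluate at a point where these positive functions $h_i$ take distinct values, and let $j\to\infty$. The largest term dominates, a contradiction.

*Step 3: GELU.* By $(\mathrm T_t)$, each $z\in V_t$ is a polynomial of degree at most one in the generators of $F_t$ over $H_t$. It has degree one exactly when $z\notin V_{t-1}$. So $z_i^2$ and $(z_i-z_j)(z_i+z_j)$, for $i\neq j$, have positive degree and are not in $U_{t-1}$. With $\varphi=\Phi'$, it follows that $\varphi(z_i)=h_iy^{m_i}$ with the $m_i$ nonzero and distinct.

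Write $P_i=P_{z_i}$. Suppose that $\sum c_iP_i=g\in H_{t+1}$ with $c_1=1$, and choose the $y_l$ so that also $g\in F_t(y)$. We have $\delta_lP_i'=m_{il}P_i'$.

For each $i\ne1$, choose $l$ with $m_{il}\ne m_{1l}$ and apply $(\delta_l-m_{il})/(m_{1l}-m_{il})$ to the identity $g'=\sum c_iP_i'$. This yields $g_1\in F_t(y)$ with $g_1'=P_1'$. Each $\delta_lg_1-m_{1l}g_1$ is then constant.

Choose $j$ with $m_{1j}\ne0$ and put $g_2=\delta_jg_1/m_{1j}$. Then $g_2'=P_1'$ and $\delta_lg_2=m_{1l}g_2$ for all $l$. So $q=g_2/\varphi(z_1)$ is killed by every $\delta_l$ and lies in $F_t$. It satisfies

$$q'=z_1'(1+qz_1).\tag{5}$$

Let $Z$ be a generator occurring in $z_1$, and write $F_t=F(Z)$, where $F$ is generated over $H_t$ by the other generators. Then $F$ is a differential field and $Z'\in F$.

A monic irreducible polynomial in $F[Z]$ has a nonzero derivative of smaller degree. If it divided the denominator of $q$, the left side of (5) would have a pole of higher order than the right side. So $q$ is a polynomial, and $q\ne0$ because $z_1'\ne0$. But then $z_1'qz_1$ has larger degree than both $q'$ and $z_1'$, contradicting (5). The Kolchin–Ostrowski theorem now gives $(\mathrm T_{t+1})$.

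*Step 4: Proof of $(\mathrm E_{t+1})$.* Let $u'/u=f'$, with $u,f\in F_t(y,P_1,P_2,\dots)$ for finitely many $P_i$ as in Step 3. Choose the $y_l$ so that all $P_i'\in F_t(y)$. For tanh there are no $P_i$.

The derivation $\partial_i=\partial/\partial P_i$ commutes with differentiation, so $\partial_iu/u-\partial_if$ is constant. By (R1), $u\in F_t(y)$ and $f=f_0+\sum c_iP_i$, with $f_0\in F_t(y)$ and $c_i\in\mathbb C$.

Applying $\delta_l$ to $u'/u-f_0'=\sum c_iP_i'$ and integrating gives $\sum_ic_im_{il}P_i\in H_{t+1}$. Since $m_i\ne0$, statement $(\mathrm T_{t+1})$ forces every $c_i$ to vanish.

Now each $\delta_lu/u-\delta_lf$ is constant. By (R2), $f\in F_t$ and $u=u_0y^m$ with $u_0\in F_t$. Applying $(\mathrm E_t)$ to $u_0$ and $f-\sum m_lf_l$ gives $f\in U_t+\mathbb C$. This completes the induction.

*Conclusion.* Suppose that $\sum c_i\rho(z_i)\in V_0$ with all $c_i\ne0$. Let $t$ be least such that all $z_i\in V_t$. The terms with $z_i\notin V_{t-1}$ sum to an element of $F_t$. This contradicts Step 2 for tanh and $(\mathrm T_{t+1})$ for GELU. ∎

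### B. Networks that vanish on the grid

**Construction.** Put $g=\gamma$ if $\gamma$ is odd and $g=\gamma/2$ if it is even. By the definition of $\gamma$, we have $g\le K$ and $g\mid N$. Let $z$ be the projection of the first input channel onto the modes $\pm g\mathbf e_1$, and let $\tau=\tau_{\mathbf e_1/N}$.

Translation by $\mathbf e_1/\gamma$ fixes $z$ if $\gamma$ is odd and negates it if $\gamma$ is even. So the grid spectrum of $\rho(z)$ lies in $\Lambda\mathbf e_1$, where $\Lambda\subset\mathbb Z/N\mathbb Z$ is given by

$$\Lambda=\begin{cases}g+\gamma\mathbb Z&\text{for tanh with }\gamma\text{ even},\\ \gamma\mathbb Z&\text{otherwise.}\end{cases}$$

This set is symmetric and has $N/\gamma$ elements. At least $\lfloor2K/\gamma\rfloor$ of them lie in $[-K,K]$. The number $q$ of the others therefore satisfies

$$q\le N/\gamma-\lfloor2K/\gamma\rfloor=\omega .$$

For tanh with $2K\mid N$, both $K$ and $-K$ lie in $\Lambda$, and $q=\omega-1$.

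Define the real polynomial

$$Q(Y)=\prod_{k\in\Lambda\setminus[-K,K]}\big(Y-e(k/N)\big)=\sum_{j=0}^qc_jY^j$$

and the network

$$H=(I-\Pi)\sum_{j=0}^qc_j\,\sigma(\tau^jz).$$

Each $\tau^jz$ is a band multiplier applied to the input, so $H$ has one hidden layer of $q+1$ neurons.

On the grid, $Q(\tau)$ removes every out-of-band mode of $\rho(z)$. The factor $I-\Pi$ removes the remaining modes, together with the linear part of GELU. Thus $H_N=0$.

In the continuum, take $z=r\cos(2\pi gx_1)$. Put $j=1+2N/g$ for tanh and $j=2N/g$ for GELU. The coefficient of $\sigma(z)$ at $jg\,\mathbf e_1$ is

$$\sigma^{(j)}(0)(r/2)^j/j!+O(r^{j+1}).$$

All odd Taylor coefficients of tanh are nonzero, as are all even ones of GELU of degree at least two. So this coefficient is nonzero for small $r>0$. The frequency $jg$ is outside the band but congruent to a band frequency modulo $N$. Neither $I-\Pi$ nor $Q(\tau)$ removes it, and $H_\infty\ne0$.

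**Splitting.** If $2W\ge q+1$, divide the neurons to write $H=G-G'$ with both networks of width $W$. To reach depth $L$, append one-neuron layers $y\mapsto\sigma(y)$. Since $\sigma(0)=0$ and $\sigma'(0)>0$, the continuum outputs remain different once the $c_j$ are scaled down. This proves failure for $2W>\omega$, and also for $2W=\omega$ in the tanh case $2K\mid N$.

**Deep GELU networks.** The identity $y=\sigma(y)-\sigma(-y)$ lets GELU spread the sum over layers. Allocate each layer as follows:

- $W-3$ neurons compute terms $\sigma(\tau^jz)$.
- One neuron computes $\sigma(-\tau^{j}z)$ for one of those $j$. The next layer can then recover $\tau^jz$, and any other translate by a band multiplier.
- Two neurons compute $\sigma(\pm s)$, where $s$ is the weighted sum of the terms from earlier layers.

The readout completes the sum and applies $I-\Pi$. Each network holds $L(W-3)$ terms, so the grid fails if $2L(W-3)>\omega$. After scaling the $c_j$, all the counterexamples above have parameters in $[-1,1]$.

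**Proof of Remark 1.** Let $z$ now be the projection onto the modes $\pm\mathbf e_1$. The networks $\Pi_0\sigma(z+b)$ and $\Pi_0\sigma(\tau z+b)$ agree on $\Gamma$.

On grid $N'$, with $z=r\cos(2\pi x_1+\phi)$, their outputs have the form $f(\phi)$ and $f(\phi+2\pi/N)$. Choose $b$ with $\sigma^{(N')}(b)\ne0$. For small $r$, the $N'$-th Fourier coefficient of $f$ is nonzero. The shift multiplies it by $e(N'/N)\ne1$. ∎

### C. Spare channels (Corollary 1)

For almost every parameter of $G^\star$:

1. All hidden pre-activations are nonconstant on $E$.
2. Their values at $a=0$, which are constant in space, are nonzero and have distinct moduli.
3. All entries of every $A_t+R_t(0)$ are nonzero.

Indeed, each condition fails only within the zero set of a nonzero analytic function of the parameters. By (2), the $LW_0$ neurons lie in distinct orbits, and no translate of a pre-activation equals its negative.

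Say that an element of $V$ *uses* an orbit if its expansion has a nonzero coefficient there. Signs and translations do not affect this. A network whose output or pre-activation uses an orbit must have a neuron in that orbit.

Take a pre-activation of $G^\star$ in layer $t+1$, or an output if $t=L$, and the orbit of a neuron $y$ in layer $t$. Represent the classes of this orbit by translates of $y$. The coefficients on the orbit then sum to an entry of $A_{t+1}+R_{t+1}(0)$, since the linear parts of GELU involve only earlier layers. By (3), the orbit is used.

Descending through the layers, we find that every $G\sim G^\star$ has a neuron in each of the $LW_0$ orbits. Its multiplicity is therefore at most $L(W-W_0)+1$. For tanh, Lemma 2 places these neurons in the corresponding layers, so the multiplicity is at most $W-W_0+1$. Proposition 1 applies.

If $W-W_0>\omega$, place a small multiple of $H$ in the spare channels, pass it through the remaining layers as in Appendix B, and add it to an output. This changes the continuum map and leaves the grid map unchanged. ∎

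### D. From uniqueness to transfer (Theorem 2)

**Lemma 5** (Finite domination). *Let $\mathcal F$ be a family of holomorphic functions, uniformly bounded on a complex neighborhood of a compact set $Z$. There are $g_1,\dots,g_r\in\mathcal F$ and $C$ such that $\sup_{f\in\mathcal F}|f|\le C\max_i|g_i|$ on $Z$.*

*Proof.* By compactness it suffices to work near one point $\zeta\in Z$. The local ring of holomorphic germs at $\zeta$ is Noetherian. So the ideal $I$ generated by $\mathcal F$ is generated by finitely many $g_i\in\mathcal F$.

Fix a small polydisc about $\zeta$, and let $\mathcal H$ be the space of bounded holomorphic functions on it whose germs lie in $I$. Krull's intersection theorem gives $I=\bigcap_j(I+\mathfrak m^j)$, where $\mathfrak m$ is the maximal ideal. Membership in $I+\mathfrak m^j$ is a linear condition on finitely many Taylor coefficients. Hence $\mathcal H$ is a Banach space in the supremum norm.

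It is the union of the closed, convex, symmetric sets

$$\{f:\ |f|\le j\max_i|g_i|\text{ within distance }1/j\text{ of }\zeta\}.$$

By Baire's theorem, one of them contains a ball about zero. The claim follows because $\mathcal F$ is bounded in $\mathcal H$. ∎

*Step 1: Two distances.* Let $G^\theta$ be the network with parameter $\theta$, and define

$$D_0(\theta,\theta')^2=\mathbb E_\mu|G^\theta_N(a)-G^{\theta'}_N(a)|_X^2,$$

$$D_1(\theta,\theta')=\sup_{N'}\ \sup_{\|a\|_\infty\le B}\|G^\theta_{N'}(a)-G^{\theta'}_{N'}(a)\|_\infty,$$

where $N'$ ranges over refinements.

On every mesh, a band multiplier has norm at most $\sum_k\|R(k)\|$ on bounded functions. Both activations are holomorphic, with bounded derivative, on bounded parts of the strip $|\operatorname{Im}z|\le1$. By induction over layers, a sufficiently small complex change of size $\epsilon$ in $\theta\in\Theta$ changes every pre-activation by $O(\epsilon)$, uniformly in $N'$ and $\|a\|_\infty\le B$. So the functions $\theta\mapsto G^\theta_{N'}(a)(x)$ are holomorphic and uniformly bounded on one neighborhood of $\Theta$.

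Apply Lemma 5 on $\Theta^2$ to two families. The first consists of the inner products of $G^\theta_N-G^{\theta'}_N$ with unit vectors of the Hilbert space defining $D_0$. The second consists of the coordinates of $G^\theta_{N'}(a)(x)-G^{\theta'}_{N'}(a)(x)$. We obtain analytic maps $\Psi_0,\Psi_1$ into Euclidean spaces such that

$$C^{-1}D_j(\theta,\theta')\le|\Psi_j(\theta)-\Psi_j(\theta')|\le CD_j(\theta,\theta'),\qquad j=0,1.$$

*Step 2: Hölder stability.* If $D_0=0$, the two networks agree at the points of $X$ for all inputs in the support of $\mu$. By (S3) and analyticity, they agree there for all $a\in E$. Equivariance gives $G^\theta\sim G^{\theta'}$. Since the grid determines the class, $D_1=0$.

The Łojasiewicz inequality states that continuous subanalytic functions $f,g$ on a compact subanalytic set, with $f^{-1}(0)\subset g^{-1}(0)$, satisfy $|g|\le C|f|^\alpha$ for some $\alpha>0$ (Bierstone and Milman, 1988). Therefore

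$$D_1\le CD_0^\alpha\quad\text{on }\Theta^2.\tag{6}$$

Since $D_0$ is bounded, we may take $\alpha\le1$.

*Step 3: Exponent one almost everywhere.* By Step 2, $\Psi_1=J\circ\Psi_0$ for a map $J$ whose graph is compact and subanalytic. Its domain has a finite partition into subanalytic $C^1$ submanifolds on each of which $J$ is $C^1$. The frontier of each piece has smaller dimension than the piece (van den Dries and Miller, 1996).

The dimension $r$ of the domain is the generic rank of $\Psi_0$. Let $Y$ be the union of all frontiers and all pieces of dimension less than $r$. Every nonempty open set of parameters has an $r$-dimensional image. So the subanalytic set $\Theta\cap\Psi_0^{-1}(Y)$ has empty interior, and hence measure zero.

For $\bar\theta$ outside this set, the domain of $J$ coincides near $\Psi_0(\bar\theta)$ with a single piece. Thus $J$ is Lipschitz near that point. Since $J$ is also bounded, $D_1(\theta,\bar\theta)\le C_{\bar\theta}D_0(\theta,\bar\theta)$ for all $\theta\in\Theta$.

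*Step 4: Least squares.* Put $\xi_\theta=|G^\theta_N(a)-u|_X^2-|\eta(a)-u|_X^2$. It is bounded and uniformly Lipschitz in $\theta$. Also $\mathbb E\xi_\theta=\varepsilon_{\rm app}(G^\theta)$ and $\mathbb E\xi_\theta^2\le C\,\mathbb E\xi_\theta$.

Apply Bernstein's inequality on a $1/n$-net of $\Theta$. With probability at least $1-\delta$, for all $\theta$,

$$\Big|\frac1n\sum_i\xi_\theta(a_i,u_i)-\mathbb E\xi_\theta\Big|\le\frac12\mathbb E\xi_\theta+\frac{C\log(n/\delta)}n .$$

Approximate optimality of $\hat G$ gives

$$\varepsilon_{\rm app}(\hat G)\le3\varepsilon_{\rm app}(\bar G)+2\varepsilon_{\rm erm}+C\log(n/\delta)/n .$$

Moreover, $D_0(\hat\theta,\bar\theta)^2\le2\varepsilon_{\rm app}(\hat G)+2\varepsilon_{\rm app}(\bar G)$. The difference of test risks is at most $L_\ell D_1(\hat\theta,\bar\theta)$. Now (6) and Step 3 prove the two upper bounds.

*Step 5: Necessity.* Suppose the grid fails. We first use the pairs $G,G'$ of Appendix B, which lie in every $\Theta$ allowed by (S1). They generate the same training data. Their continuum outputs on some input $a_0$, bounded by $B$, are at $L^2$ distance $\Delta>0$.

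Test at $a_0$ with the $L^2$ loss, taking the comparator's own output as the label. By the triangle inequality, the excess risks of any learner against $G$ and against $G'$ sum to at least $\Delta$, whatever the sample size.

This covers every case of failure asserted in Theorem 1. For any other failing pair, the same argument applies once $M$ is large enough for $\Theta$ to contain it, and the last assertion of Theorem 2 is understood with that proviso. By analyticity in the amplitude, $a_0$ can again be scaled to be bounded by $B$. ∎
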